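# Fairness Auditing without Advance Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that audit the same black box save queries by planning their audits together, but this requires every audit to be known at the outset. In this paper, $m$ agents arrive one at a time, and each must report before the next task is known. We determine what this ignorance costs. We prove that *(i)* for group fairness, a square-root rule for extending a shared log of queries uses at most twice the budget of the best jointly planned unbiased audit, for any number of agents and any dependence among attributes; *(ii)* no protocol improves the factor 2, while the usual ways of pooling queries can lose a factor of order $\sqrt m$; and *(iii)* for fairness metrics that compare pairs of individuals, joint planning can save a factor of order $m$. For group fairness, the ratio stays constant against biased and adaptive audits, given an arbitrarily small loss of accuracy. We also show how a public random seed lets agents collaborate without communicating their tasks.

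## 1 Introduction

Regulators audit decision-making models from the outside. They submit individuals to a model, record its decisions, and estimate how differently protected groups are treated. Queries are rationed, and one model usually concerns several auditors. A lender may be examined for gender discrimination this year, for age discrimination next year, and later for its treatment of older women in one region.

De Vos et al. [1] proposed that such agents pool their queries. They compared *a-posteriori* collaboration, where agents share what they have collected, with *a-priori* collaboration, where they also plan their queries together. For independent attributes and three sampling methods, they found that sharing helps and that planning can even hurt.

This leaves open how much the *best* joint plan is worth. The matter is practical, because joint planning is often impossible: next year's complaint has not been filed, and an agency may be unable to disclose an investigation. We therefore ask: *can agents that know nothing about future audits do nearly as well as agents that plan all their audits together?*

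**Contributions.**

1. We introduce sequential collaboration and a square-root rule for it (Section 4). Every coalition of agents pays at most twice what it would pay under its own optimal unbiased joint plan (Theorem 5.1). The bound is non-asymptotic and holds for every population and arrival order.
2. We prove that 2 is optimal, even among biased and adaptive sequential protocols (Theorem 5.2). A-posteriori collaboration and two other natural rules can lose a factor $\sqrt m/11$ (Proposition 5.3).
3. We extend the guarantee to competitors that use arbitrary estimators (Theorem 5.4). For the average-variance objective of [1], agents that never communicate their tasks come within a factor $4/\pi$ of the optimum, up to a finite-population correction (Theorem 5.5).
4. We show that pairwise metrics behave in the opposite way. There, 200 jointly planned queries can serve any number $m$ of agents, while sequential agents need $m/4$ (Theorem 5.6).

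**Related Work.** Active and sequential auditing [2, 3, 4, 5] choose queries or stopping times for an audit objective fixed beforehand. Biswas et al. [6] study several auditors, some dishonest, who estimate one common disparity. In our setting, the tasks themselves are unknown.

Our benchmark comes from survey sampling. The square-root form of the optimal design for several known tasks is classical [7]. Aronow and Lopatto [8], following Godambe and Joshi [9], determine the minimax unbiased strategy for one task. The closest method that applies online is Cohen's multi-objective sampling [10], which takes the union of coordinated samples. It is near-optimal when every sub-sum of every task must be estimated, but not for the tasks alone (Proposition 5.3).

Raising variables until a new constraint holds is the standard device of online covering, where ratios are in general logarithmic in the number of variables [11]. Square roots of accumulated squares are familiar from adaptive gradient methods [12, 13]. Theorem 5.5 uses the sampling mechanism of Cohen and Geri [14] and Pettie and Wang [15]. To our knowledge, no constant competitive ratio was known for the problem studied here.

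## 2 Background: Sampling

Let $\mathcal X$ be a population of $N$ individuals with labels $y\in\{-1,+1\}^{\mathcal X}$. We want to estimate $D(y)=\sum_x w(x)y_x$ for known weights $w\ne0$.

A *design* is a vector $p\in[0,1]^{\mathcal X}$, of size $|p|=\sum_xp(x)$. Query each $x$ independently with probability $p(x)$. The Horvitz–Thompson estimator $\sum_{x\text{ queried}}w(x)y_x/p(x)$ is unbiased, and for every $y$ its variance is
$$V(w,p)=\sum_{x:\,w(x)\neq0}w(x)^2\Big(\frac1{p(x)}-1\Big).$$
We set $V=\infty$ if $p$ vanishes somewhere on the support of $w$. We use two elementary facts.

**(F1)** Let $w$ be constant on a set, with total weight $W$ there. Spreading $b$ expected queries evenly over the set contributes $W^2/b$ to $\sum w^2/p$. By Cauchy–Schwarz, no other spread contributes less.

**(F2)** For $\lambda\ge0$, the design $\min\{1,\sqrt\lambda\,|w|\}$ minimizes $|p|+\lambda V(w,p)$. This can be checked one coordinate at a time.

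## 3 Problem Statement: Sequential Auditing

**Audit Tasks.** The black box is an unknown, fixed $y\in\{-1,+1\}^{\mathcal X}$. Agent $t\in[m]$ has a task $(w_t,\varepsilon_t)$ with $\varepsilon_t>0$. She must estimate $D_t(y)=\sum_xw_t(x)y_x$ with mean squared error at most $\varepsilon_t^2$, whatever $y$ is.

The demographic parity (DP) of a group $G$ corresponds to
$$w=\frac{\mathbf 1_G}{2|G|}-\frac{\mathbf 1_{G^c}}{2|G^c|}.$$
Intersectional and conditional parity also have this linear form, as does equal opportunity when the true outcomes are known. We assume nothing about how the tasks relate to each other.

**Protocols.** A protocol may be randomized and may choose each query after seeing the earlier responses. Responses go to a shared log, so no individual needs to be queried twice. The *cost* of a protocol is the maximum over $y$ of its expected number of queries.

- An *a-priori* protocol receives all tasks at the start.
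- A *sequential* protocol receives them one at a time and must issue report $t$ before seeing task $t+1$.

The task sequence is arbitrary, but does not depend on the protocol's random choices.

**Objective.** We compare the agents' spending with the following benchmark.

**Definition 3.1.** For a coalition $S\subseteq[m]$, let $B^*(S)$ be the least cost of an a-priori protocol whose reports for $t\in S$ are unbiased and have variance at most $\varepsilon_t^2$, for every $y$. Write $B^*=B^*([m])$.

## 4 Collaboration through a Shared Log

### 4.1 Collaboration Strategies

In **a-posteriori collaboration** [1], each agent samples uniformly inside her group and inside its complement, at rates of her choice, and the samples are pooled. This covers uniform, stratified and Neyman sampling. As in [1], its budget counts all queries sent.

The other strategies maintain designs $0=q_0\le q_1\le q_2\le\cdots$. Each individual has an independent uniform number $u_x\in(0,1)$, as in [16]. Agent $t$ queries those $x$ with $q_{t-1}(x)<u_x\le q_t(x)$ and reports the Horvitz–Thompson estimate for $q_t$. Her expected number of queries is $c_t=|q_t|-|q_{t-1}|$.

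**Union Rule** [10]. The design $q_t$ is the pointwise maximum of $q_{t-1}$ and the agent's optimal stand-alone design.

**Myopic Rule.** The design $q_t$ has the smallest size subject to $q_t\ge q_{t-1}$ and $V(w_t,q_t)\le\varepsilon_t^2$.

**Square-Root Rule.** Start from $A_0=0$ and set
$$A_t=A_{t-1}+\lambda_tw_t^2,\qquad q_t=\min\{1,\sqrt{A_t}\},$$
where $\lambda_t\ge0$ is the least value for which $V(w_t,q_t)\le\varepsilon_t^2$.

As a function of $\lambda_t$, this variance is continuous with values in $[0,\infty]$, non-increasing, and eventually zero. So $\lambda_t$ exists and can be found by bisection. The rule needs neither $m$ nor the responses to choose its queries.

### 4.2 From Protocols to Designs

We first show that the benchmark is attained by a design. The proof is that of [8, Theorem 1], with the observation that it survives adaptive querying.

**Lemma 4.1.** *For every a-priori protocol with unbiased reports $\hat D_t$, there is a design $p$, of size at most the protocol's cost, with $V(w_t,p)\le\max_y\operatorname{Var}_y(\hat D_t)$ for all $t$. Hence*
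$$B^*(S)=\min\{|p|:\ V(w_t,p)\le\varepsilon_t^2\text{ for all }t\in S\}.$$

**Proof.** Draw $y$ uniformly. Let $I_x$ indicate that $x$ is queried, and put $p(x)=\mathbb EI_x$. The variables $I_xy_x$ are orthogonal, because the later of two responses is a fair sign given everything before it.

Fix a report $\hat D$ of finite variance. Unqueried labels are fair signs given the transcript, so $\mathbb E[\hat DI_xy_x]=\mathbb E[\hat Dy_x]$. By unbiasedness, this equals $w(x)$. In particular, $p(x)>0$ whenever $w(x)\ne0$. Bessel's inequality gives $\mathbb E\hat D^2\ge\sum w^2/p$, and therefore
$$\mathbb E(\hat D-D)^2=\mathbb E\hat D^2-\sum_xw(x)^2\ge V(w,p).$$
Conversely, every design is realized by the protocol of Section 2. ∎

## 5 The Value of Coordination

### 5.1 When Coordination Is Dispensable

**Theorem 5.1. Planning in advance saves at most a factor of two.** *Under the square-root rule, every report is unbiased and has variance at most $\varepsilon_t^2$. Moreover,*
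$$\sum_{t\in S}c_t\le2B^*(S)\quad\text{for every }S\subseteq[m],\qquad\text{and}\qquad c_t\le B^*(\{t\})\quad\text{for every }t.$$

**Proof.** The first claim holds by construction. Fix $S$ and an optimal design $p$ from Lemma 4.1. Agents in $S$ only raise coordinates with $p(x)>0$, and the sums below run over those coordinates.

Let $t\in S$ and $q^\lambda=\min\{1,(A_{t-1}+\lambda w_t^2)^{1/2}\}$. For $0<\lambda<\lambda_t$, minimality of $\lambda_t$ gives $V(w_t,q^\lambda)>\varepsilon_t^2\ge V(w_t,p)$. Integrate over $\lambda$ and substitute $a=A_{t-1}(x)+\lambda w_t(x)^2$:
$$0\le\sum_x\int_{A_{t-1}(x)}^{A_t(x)}\Big(\frac1{\min\{1,\sqrt a\}}-\frac1{p(x)}\Big)\,da .$$
The integrand is non-positive for $a\ge1$, so we may discard that range. On the rest, substitute $a=z^2$ and divide by 2:
$$0\le\sum_x\int_{q_{t-1}(x)}^{q_t(x)}\Big(1-\frac z{p(x)}\Big)\,dz .$$
Adding $c_t$ to both sides yields
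$$c_t\le\sum_x\int_{q_{t-1}(x)}^{q_t(x)}\Big(2-\frac z{p(x)}\Big)\,dz .$$
For each $x$, the intervals of different agents do not overlap, and the integrand is positive only for $z<2p(x)$. Hence
$$\sum_{t\in S}c_t\le\sum_x\int_0^{2p(x)}\Big(2-\frac z{p(x)}\Big)\,dz=2|p|.$$

For the last claim, choose $\lambda^*$ so that $p^*=\min\{1,\sqrt{\lambda^*}|w_t|\}$ has variance exactly $\varepsilon_t^2$. By (F2), $|p^*|=B^*(\{t\})$. Since $A_{t-1}\ge0$, we have $\lambda_t\le\lambda^*$. The map $a\mapsto\min\{1,\sqrt a\}$ is subadditive, so $q_t-q_{t-1}\le p^*$. ∎

**Theorem 5.2. The factor of two is optimal.** *Let $\gamma<2$. Every sequential protocol that meets the mean squared error targets, biased or not, has cost greater than $\gamma B^*$ on some sequence of DP tasks with a common $\varepsilon$.*

**Proof.** Let $r\ge2$ and $\mathcal X=\{0,1\}\times[r]^{m-1}\times[n]$. The first $m$ coordinates are the attributes $X_0,\dots,X_{m-1}$. For $j_1,\dots,j_{m-1}\in[r]$, define the nested groups
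$$G_1=\{X_0=1\},\qquad G_{t+1}=G_t\cap\{X_t\ne j_t\}.$$
Agent $t$ audits $G_t$. For convenience we double the DP weights, which only rescales $\varepsilon$. We take $n$ large enough that $\|w_t\|_2\le\varepsilon^2$ and all probabilities below are less than 1.

*A joint plan.* Put $T=(1+1/r)/\varepsilon^2$, $b=(r+1)/\varepsilon^2$ and $\rho=1-1/r$. Spread expected queries evenly as follows:

- $2b$ over the whole population;
- $T/(2r-1)$ over each layer $G_t\setminus G_{t+1}$;
- $T$ over $G_m$.

Since $|G_t^c|\ge N/2$, the complement contributes at most $1/b$ to the variance of task $t$. By (F1) and $(1-\rho)^2(2r-1)=1-\rho^2$, the group contributes at most
$$\frac1T\Big(\sum_{k=0}^{m-t-1}(1-\rho^2)\rho^{2k}+\rho^{2(m-t)}\Big)=\frac1T .$$
As $1/T+1/b=\varepsilon^2$, every choice of the $j_t$ satisfies
$$\varepsilon^2B^*\le\Big(1+\frac1r\Big)\Big(1+\frac{m-1}{2r-1}\Big)+2(r+1).\tag{1}$$

*Sequential protocols.* Draw the $j_t$ independently and uniformly. Independently, draw $y$ from the prior of Lemma A.1, with $h^2=\varepsilon$ and the $J=2r^{m-1}$ strata defined by the attributes.

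Let $N_t$ be the number of members of $G_t$ queried before report $t$. The strata in $G_t$ have total weight 1. Lemma A.1 and Cauchy–Schwarz thus give, for every choice of the $j_t$,
$$\frac{\mathbb EN_t}{1-\varepsilon}+\frac{10J}\varepsilon\ge\frac1{(\varepsilon+\varepsilon^2)^2}.$$
So $\mathbb EN_t\ge(1-o(1))/\varepsilon^2$ as $\varepsilon\to0$ with $m$ and $r$ fixed.

For $t<m$, these queries are independent of $j_t$, so each lies in $G_t\setminus G_{t+1}$ with probability $1/r$. The layers are disjoint. Hence the expected total number of queries is at least $(1-o(1))(m-1)/(r\varepsilon^2)$, and some task sequence and black box attain this bound.

Compare with (1). Letting $\varepsilon\to0$ and then $m\to\infty$ gives the ratio $(2r-1)/(r+1)$, which exceeds $\gamma$ for large $r$. ∎

**Proposition 5.3. The other strategies lose a polynomial factor.** *For every square $m\ge4$, there are $m$ DP tasks on which the union rule, the myopic rule, and a-posteriori collaboration with any rates and any unbiased estimators all need a budget of at least $\sqrt m\,B^*/11$.*

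The proof is in Appendix B.

**Conclusions.** The worst-case value of planning unbiased group fairness audits in advance is exactly 2. Under the square-root rule, no agent pays more than she would alone, and no coalition can more than halve its spending by leaving. Buying only what is cheapest for the current audit gives no such guarantee.

The next theorem removes the requirement that the joint plan be unbiased.

**Theorem 5.4. The guarantee extends to arbitrary joint plans.**

*(a) Suppose that all weights are constant on each of $J$ strata, and let $\kappa=\max_t\|w_t\|_2/\varepsilon_t$. If some a-priori protocol of cost $B$ meets the mean squared error targets, then the square-root rule costs at most*
$$2(1+\kappa)^2\big(\sqrt B+\sqrt{10J}\big)^2 .$$

*(b) For every $\eta\in(0,1]$, there are a constant $C_\eta$ and a sequential protocol with the following properties. Given arbitrary tasks $(w_t,\varepsilon_t,\delta_t)$ with $0<\delta_t\le1/4$, it guarantees*
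$$\mathbb P\big(|\hat D_t-D_t|>(1+\eta)\varepsilon_t\big)\le\delta_t\quad\text{for all }t\text{ and }y.$$
*If some a-priori protocol of cost $B$ guarantees $\mathbb P(|\hat D_t-D_t|>\varepsilon_t)\le\delta_t$ for all $t\in S$ and all $y$, then the agents of $S$ issue at most $C_\eta B$ queries in expectation.*

The proofs are in Appendices A and C. The latter also shows that (b) is false for $\eta=0$.

**Conclusions.** For DP tasks, $\kappa$ is small when each group and its complement have many more than $\varepsilon_t^{-2}$ members. If the budget is also much larger than the number of strata, the ratio is $2+o(1)$ against all protocols. Part (b) covers the regime where the $2^m$ strata outnumber the queries.

The square-root rule passes $A_t$ from one agent to the next. This can be avoided when the objective is a weighted sum of variances with weights $\lambda_t>0$ fixed beforehand. Equal weights give the average variance of [1].

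**Seeded Collaboration.** A public seed gives each individual $x$ an independent Poisson process of *tickets* $s\in(0,\infty)$, with intensity $s^{-3/2}ds/(2\sqrt\pi)$. Using private randomness, agent $t$ adds a $\mathrm{Poisson}(s\lambda_tw_t(x)^2)$ count to each ticket. An individual is queried, once, when one of her tickets first receives a positive count.

The log stores the responses and the tickets with total count $k\ge1$. After all agents have acted, possibly at the same time, agent $t$ reports
$$\hat D_t=\sum_xw_t(x)y_xZ_x,\qquad Z_x=\frac4\pi\sum_{\text{logged }(s,k)\text{ of }x}\sqrt s\,\frac{\Gamma(k)}{\Gamma(k+1/2)}.$$
No agent uses another agent's task, either to query or to estimate.

**Theorem 5.5. A public seed can replace the exchange of tasks.** *Let $A=\sum_t\lambda_tw_t^2$, $\bar B=\sum_x\sqrt{A(x)}$ and $\alpha=\max_x\sqrt{A(x)}$. Seeded collaboration is unbiased, costs at most $\bar B$, and satisfies*
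$$\sum_t\lambda_t\operatorname{Var}(\hat D_t)=\frac4\pi\bar B.$$
*Every unbiased a-priori protocol of cost at most $\bar B$ has $\sum_t\lambda_t\max_y\operatorname{Var}_y(\hat D_t)\ge(1-\alpha)\bar B$.*

**Proof.** Fix $x$ with $a=A(x)>0$. By the marking theorem, its logged pairs $(s,k)$ form a Poisson process with intensity
$$\frac{s^{-3/2}}{2\sqrt\pi}\,e^{-sa}\frac{(sa)^k}{k!}\,ds,\qquad k\ge1 .$$
The total mass is $\int_0^\infty(1-e^{-sa})s^{-3/2}ds/(2\sqrt\pi)=\sqrt a$. This bounds the cost.

Put $g_k=\Gamma(k)/\Gamma(k+1/2)$. The power series of $2\arcsin^2$, evaluated at 1, gives
$$\sum_{k\ge1}\frac{g_k}k=\frac1{\sqrt\pi}\sum_{k\ge1}\frac{4^k}{k^2\binom{2k}k}=\frac{\pi^{3/2}}2 .$$
Campbell's formulas then yield
$$\mathbb EZ_x=\frac4\pi\cdot\frac1{2\sqrt\pi}\sum_k\frac{g_k}k=1,\qquad \operatorname{Var}Z_x=\frac{16}{\pi^2}\cdot\frac1{2\sqrt{\pi a}}\sum_kg_k^2\,\frac{\Gamma(k+1/2)}{k!}=\frac4{\pi\sqrt a}.$$
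The $Z_x$ are independent, so the weighted variance is $\frac4\pi\sum_x\sqrt{A(x)}$.

For a competitor, take $p$ from Lemma 4.1. By Cauchy–Schwarz, its weighted variance is at least $\sum A/p-\sum A\ge\bar B^2/|p|-\alpha\bar B\ge(1-\alpha)\bar B$. ∎

**Conclusions.** When each individual is sampled with small probability, a seed and a log of counts bring the agents within about $4/\pi\approx1.27$ of the best unbiased joint plan. The tasks are never transmitted, although the queries may of course reveal something about them.

### 5.2 When Coordination Is Indispensable

Individual fairness asks whether similar people receive the same decision. Suppose that agent $t$ regards two individuals as similar when they agree on an attribute $X_t:\mathcal X\to[K]$. She estimates
$$F_t(y)=\mathbb P(y_x\ne y_z),$$
where $x$ is uniform in $\mathcal X$ and $z$ is uniform in the $X_t$-class of $x$. The attribute is part of her task and becomes known when she arrives.

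**Theorem 5.6. For pairwise metrics, planning can save a factor of order $m$.** *Let $m\ge2$ and $K=128m^2$. Let the attributes form a bijection $(X_1,\dots,X_m):\mathcal X\to[K]^m$, so that they are independent.*

*(a) For every $n$, an a-priori protocol with at most $2n$ queries estimates every $F_t$ with mean squared error at most $1/n$. In particular, 200 queries give each agent error at most $1/5$ with probability at least $3/4$.*

*(b) Every sequential protocol with the latter guarantee has cost at least $m/4$ for some such bijection.*

**Proof.** Part (a) uses a variant of the replicated designs of sensitivity analysis [17], and we verify it in Appendix D.

For (b), suppose that the cost is always below $m/4$. Draw the bijection and $y$ uniformly, and fix $t$. Call two queried individuals with the same value of $X_t$ a *collision*.

Let $y'$ assign an independent fair sign to each class of $X_t$. Then $F_t(y')=0$, so on $y'$ the report is at most $1/5$ with probability at least $3/4$.

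On the other hand, $1-2F_t(y)$ is the average squared class mean of $y$, whose expectation is $K^{1-m}\le1/512$. By Markov's inequality, $F_t(y)>2/5$ with probability at least $15/16$. So on $y$ the report is at most $1/5$ with probability at most $5/16$.

The runs on $y$ and $y'$ can be coupled to agree until the first collision. Hence a collision occurs before report $t$ with probability at least $7/16$.

The queries made before agent $t$ arrives are determined by $X_1,\dots,X_{t-1}$, by $y$ and by the protocol's randomness. Given these, two distinct individuals agree on $X_t$ with probability at most $1/K$. There are more than $4m$ such queries with probability at most $1/16$. They therefore contain a collision with probability at most $1/16+(4m)^2/(2K)=2/16$.

Thus agent $t$ issues a new query with probability at least $5/16$. Summing over $t$ contradicts the assumed cost. ∎

**Conclusions.** Separate audits never cost more than $m$ times the best joint plan, so this gap has the largest possible order. Agencies that audit group averages can rely on a shared log. Agencies that compare pairs of individuals may need to agree on their similarity criteria before querying.

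## 6 Conclusions and Future Work

For group fairness, a shared log and one bisection per agent recover the optimal unbiased joint plan within a factor of 2, and this factor is the best possible. For pairwise metrics, no constant factor is attainable.

Our results are theoretical. They assume a known population, a fixed black box, and tasks that are not chosen in reaction to earlier reports. Removing the last assumption connects sequential auditing with adaptive data analysis and remains open. We also do not know the best constant in Theorem 5.4(b); the one we prove is large.

## A Biased Protocols and Proof of Theorem 5.4(a)

We use a form of the van Trees inequality [18]. Partition $\mathcal X$ into $J$ strata and fix $h\in(0,1)$. For each stratum $c$, draw $f_c$ independently from the density
$$\psi(f)=\frac{15}{16h}\Big(1-\frac{f^2}{h^2}\Big)^2\quad\text{on }[-h,h].$$
Its Fisher information is $10/h^2$. Given $f$, the labels are independent, with mean $f_c$ in stratum $c$.

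**Lemma A.1.** *Let $w$ be constant on strata, and put $W_c=\sum_{x\in c}w(x)$. Suppose that a report $\hat D$ has mean squared error at most $\varepsilon^2$ for every $y$. Let $n_c$ be the expected number of queries in $c$ before the report, under the prior above. Then*
$$\sum_c\frac{W_c^2}{b_c}\le(\varepsilon+\|w\|_2)^2,\qquad\text{where }b_c=\frac{n_c}{1-h^2}+\frac{10}{h^2}.$$

**Proof.** The derivative in $f_c$ of the joint log-density of $f$ and the transcript is
$$s_c=\frac{\psi'(f_c)}{\psi(f_c)}+\sum_{x\in c\text{ queried}}\frac{y_x}{1+f_cy_x}.$$
Given $f$, the terms of these sums, taken in query order, are martingale differences with conditional variance $1/(1-f_c^2)$. Hence the $s_c$ are orthogonal and $\mathbb Es_c^2\le b_c$.

Let $E=\hat D-\sum_cW_cf_c$. Since $\psi(\pm h)=0$, integration by parts gives $\mathbb E[Es_c]=W_c$. Bessel's inequality yields $\sum_cW_c^2/b_c\le\mathbb E[E^2]$. Finally, $\mathbb E(D(y)-\sum_cW_cf_c)^2\le\|w\|_2^2$, so $\mathbb E[E^2]\le(\varepsilon+\|w\|_2)^2$. ∎

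**Proof of Theorem 5.4(a).** An a-priori protocol may postpone all reports to the end. Then the same $b_c$ serve every task, and $\sum_cn_c\le B$.

Put $p(x)=\min\{1,(1+\kappa)^2b_c/|c|\}$ on stratum $c$. Strata with $p=1$ contribute no variance. By (F1) and Lemma A.1, $V(w_t,p)\le\varepsilon_t^2$ for all $t$. Therefore
$$B^*\le(1+\kappa)^2\inf_{0<h<1}\Big(\frac B{1-h^2}+\frac{10J}{h^2}\Big)=(1+\kappa)^2\big(\sqrt B+\sqrt{10J}\big)^2 .$$
Now apply Theorem 5.1. ∎

## B Proof of Proposition 5.3

Let $m=k^2$. Take disjoint sets $C$ of size $(k-1)n$ and $P_1,\dots,P_m$ of size $n$. Put $G_t=C\cup P_t$, and add individuals until $|G_t^c|=k^3n$. We use the doubled DP weights
$$w_t=\frac{\mathbf 1_{G_t}}{kn}-\frac{\mathbf 1_{G_t^c}}{k^3n}$$
and a common $\varepsilon$. Each constraint then reads $\sum w_t^2/p\le1/\tau$, where $\tau=1/(\varepsilon^2+\|w_t\|_2^2)$ does not depend on $t$. Take $n$ large enough that the designs constructed below stay under 1.

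**A joint plan.** Spread $4\tau$ queries over $C$ and $4\tau/k^2$ over each $P_t$. Add the rate $2\tau/(k^3n)$ outside $C$. By (F1), each constraint sum is at most $\frac1{4\tau}+\frac1{4\tau}+\frac1{2\tau}$. Hence $B^*\le4\tau+4\tau+3\tau=11\tau$.

**Union and myopic rules.** The stand-alone design is $2\tau|w_t|$. By the coordinatewise argument of (F2), the myopic rule sets $q_t=\max\{q_{t-1},s_t|w_t|\}$ for some $s_t\le2\tau$. So both rules satisfy $q_t\le2\tau\max_s|w_s|$.

Outside $\bigcup_sP_s$, this bound equals $2\tau|w_t|$, and $|w_t|$ has mass at least $2-2/k$ there. That region contributes at least $(1-1/k)/\tau$ to constraint $t$, which leaves at most $1/(k\tau)$ for $P_t$. By (F1), each $P_t$ needs at least $\tau/k$ queries. The total is at least $k\tau$.

**A-posteriori collaboration.** A uniform query in $G_t$, or in $G_t^c$, falls in $\bigcup_sP_s$ with probability at most $1/k$. By Lemma 4.1 and (F1), each $P_s$ needs at least $\tau/k^2$ expected queries, so their union needs $\tau$. The budget is again at least $k\tau$. ∎

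## C Proof of Theorem 5.4(b)

We prove the statement with accuracy $(1+3\eta)\varepsilon_t$; replacing $\eta$ by $\eta/3$ gives the theorem.

For a task $(w,\varepsilon,\delta)$, put $v_x=|w(x)|/\varepsilon$ and $L=\ln(1/\delta)>1$. Define
$$\phi_x(0)=v_x,\qquad\phi_x(z)=\min\{v_x,\,Lv_x^2/z\}\ \ (0<z<1),\qquad\phi_x(1)=0,$$
and $\Phi(q)=\sum_x\phi_x(q(x))$. Each $\phi_x$ is non-increasing and right-continuous. Set
$$\beta=\frac\eta{120},\qquad K_0=50\ln\frac1\beta,\qquad K_1=\frac{120K_0}{\eta^2}.$$

### C.1 A Necessary Condition

**Lemma C.1.** *Suppose that a protocol errs by more than $\varepsilon$ with probability at most $\delta\le1/4$, for every $y$. Let $p(x)$ be its probability of querying $x$ when $y$ is uniform. Then $\Phi(\min\{1,K_1p\})\le1+\eta$.*

**Proof.** Only $U=\{x:K_1p(x)<1,\ v_x>0\}$ contributes to the sum. Every $x\in U$ has $v_x\le1$. Otherwise, flipping $y_x$ would move $D$ by more than $2\varepsilon$, and the protocol would err with probability at least $(1-p(x))/2>1/4$.

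On $U$, let $g_x=\min\{1,Lv_x/(K_0p(x))\}$, with $g_x=1$ if $p(x)=0$. Then $\phi_x(K_1p(x))\le v_xg_x\le1$. If the lemma fails, there is thus a set $T\subseteq U$ with
$$1+\eta<\sum_{x\in T}v_xg_x\le3 .$$
Note also that $g_x<1$ implies $v_x<K_0/K_1$.

*Two completions of a transcript.* Run the protocol on uniform $y$. Independently, draw $\zeta_x\sim\mathrm{Bernoulli}(g_x)$ and $\zeta'_x\sim\mathrm{Bernoulli}(1-\beta)$ for $x\in T$. Let $H$ be the set of unqueried $x\in T$ with $\zeta_x=\zeta'_x=1$. Obtain $y^\pm$ from $y$ by overwriting the labels in $H$ with $\pm\operatorname{sign}w(x)$. Then
$$D(y^+)-D(y^-)=2\varepsilon\sum_{x\in H}v_x .$$

The sum $\sum_Tv_x\zeta_x$ has mean above $1+\eta$ and variance at most $3K_0/K_1=\eta^2/40$. By Chebyshev's inequality, it exceeds $1+\eta/2$ with probability at least $9/10$.

The difference $\sum_Tv_x\zeta_x-\sum_Hv_x$ is non-negative and has mean at most $3(\beta+1/K_1)\le\eta/20$. By Markov's inequality, it is below $\eta/2$ with probability at least $9/10$.

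Hence $\sum_Hv_x>1$ with probability at least $4/5$. For one of the two signs, say $+$, the report is then more than $\varepsilon$ from $D(y^+)$ with probability at least $2/5$.

*Change of measure.* Let $Q$ be the joint law of the protocol's randomness, the transcript and $y^+$. Put $f_x=(1-\beta)g_x\operatorname{sign}w(x)$ on $T$, and $f_x=0$ elsewhere. Let $P$ be the corresponding law for a genuine run on independent labels with means $f_x$.

Given the transcript, the unqueried labels have the same law under $P$ and $Q$. The chain rule gives
$$\mathrm{KL}(Q\|P)=\frac12\sum_xp(x)\ln\frac1{1-f_x^2}\le\frac{\ln(1/\beta)}2\sum_{x\in T}p(x)g_x^2\le\frac{3L\ln(1/\beta)}{2K_0}=0.03\,L .$$
The first inequality uses convexity in $g_x^2$ and $1-(1-\beta)^2\ge\beta$. The second uses $p(x)g_x\le Lv_x/K_0$.

The error event has probability at most $\delta$ under $P$ and at least $2/5$ under $Q$. So $\mathrm{KL}(Q\|P)$ is at least the binary divergence $\mathrm{kl}(2/5\,\|\,e^{-L})$. That divergence exceeds $0.054$ at $L=\ln4$, and its derivative in $L$ is at least $1/5$ from there on. It is therefore at least $L/30>0.03L$, a contradiction. ∎

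### C.2 The Protocol

Maintain a design $q$, initially zero. When a task arrives, let all coordinates grow according to
$$\frac{dq(x)}{d\theta}=\phi_x(q(x))$$
until $\Phi(q)\le1+2\eta$, where $\phi$ and $\Phi$ belong to that task. The process stops, because $|q|\le N$ and $|q|$ grows at rate $\Phi(q)>1$.

Put $M=14/\eta^2$ and $\tilde q=\min\{1,Mq\}$. Query every new $x$ with $u_x\le\tilde q(x)$. Report the Horvitz–Thompson estimate for $\tilde q$, omitting the individuals with $q(x)<\min\{1,Lv_x\}$.

**Accuracy.** Omitted individuals have $\phi_x(q(x))=v_x$, so the bias is at most $(1+2\eta)\varepsilon$. Individuals with $\tilde q(x)=1$ contribute no error. Each remaining centered term is bounded by $\varepsilon/(ML)$, and their total variance is at most $\varepsilon^2\Phi(q)/(ML)\le3\varepsilon^2/(ML)$. By Bernstein's inequality, their sum exceeds $\eta\varepsilon$ in absolute value with probability at most
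$$2\exp(-\eta^2ML/7)=2\delta^2\le\delta .$$

**Cost.** Consider an a-priori protocol of cost $B$ for the coalition $S$. Its design $p$ in Lemma C.1 is the same for all $t\in S$. Put $p^*=\min\{1,K_1p\}$.

While an agent of $S$ is active, the total growth rate exceeds $1+2\eta$. Coordinates with $q(x)\ge p^*(x)$ account for a rate of at most $\Phi(p^*)\le1+\eta$. Hence at least a fraction $\eta/3$ of the growth occurs where $q(x)<p^*(x)$.

Over the whole run, such growth totals at most $|p^*|\le K_1B$. The increments of $\tilde q$ are at most $M$ times those of $q$. The theorem follows with $C_\eta=3K_1M/\eta=O(\eta^{-5}\ln(2/\eta))$. ∎

### C.3 Some Loss of Accuracy Is Necessary

Take the random nested groups of Theorem 5.2 with $r=2$. Let $w_t=\mathbf 1_{G_t}/|G_t|$, $\varepsilon_t=1-1/|G_t|$ and $\delta_t=1/4$. A joint plan queries a single $x\in G_m$ and reports $w_t(x)y_x$ to agent $t$.

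Now run a sequential protocol on $y\equiv1$. It must query $G_t$ before report $t$ with probability at least $1/2$. Otherwise it fails either on $y$ or on the black box obtained by flipping $G_t$. For $t<m$, the first such query lies outside $G_{t+1}$ with probability $1/2$. So the cost is at least $(m-1)/4$ on some task sequence.

## D Proof of Theorem 5.6(a)

Identify $\mathcal X$ with $[K]^m$. Draw an $n\times m$ table $R$ of independent uniform entries in $[K]$, and query its rows $a_1,\dots,a_n$. For each $j\in[n]$, draw an independent uniform $\sigma^j\in[n]^m$ and query the individual $b_j$ whose coordinate $s$ is $R(\sigma^j_s,s)$.

The individuals $b_j$ and $a_{\sigma^j_t}$ agree on $X_t$. Agent $t$ reports the fraction of indices $j$ for which their labels differ.

**Variance.** Write one term of the report as $g_\sigma(R)\in\{0,1\}$, and let $\bar g=\mathbb E_\sigma g_\sigma$. Given $R$, the terms are independent, so the conditional variance is at most $1/(4n)$.

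The function $g_\sigma$ reads a set $E_\sigma$ of table entries, and each entry lies in $E_\sigma$ with probability at most $2/n$. In the Hoeffding decomposition over entries, $(g_\sigma)_U=0$ unless $U\subseteq E_\sigma$. For $U\ne\emptyset$, Cauchy–Schwarz therefore gives
$$\|\bar g_U\|_2^2\le\frac2n\,\mathbb E_\sigma\|(g_\sigma)_U\|_2^2 .$$
Summing over $U$ yields $\operatorname{Var}\bar g\le1/(2n)$.

**Bias.** In one compared pair $(a,b)$, the individual $a$ is uniform and $b$ copies its coordinate $t$. Each other coordinate is independently copied with probability $1/n$ and is fresh otherwise. With $y=\sum_{U\subseteq[m]}y_U$ the Hoeffding decomposition over attributes,
$$\mathbb E[y_ay_b]=\sum_U\|y_U\|_2^2\,n^{-|U\setminus\{t\}|},\qquad1-2F_t(y)=\sum_{U\subseteq\{t\}}\|y_U\|_2^2 .$$
Since $\sum_U\|y_U\|_2^2=1$, the bias is at most $1/(2n)$.

The mean squared error is thus at most $\frac1{4n}+\frac1{2n}+\frac1{4n^2}\le\frac1n$. Chebyshev's inequality with $n=100$ gives the last claim. ∎
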